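# Phase Patterns of Complex QCQPs Whose Semidefinite Relaxation Is Tight for Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

***Abstract*— Data-driven methods for nonconvex quadratically constrained quadratic programs (QCQPs) with random right-hand sides rely on a semidefinite relaxation that is tight for every realization. For complex variables, we determine exactly when the sparsity pattern and the phases of the coefficients guarantee this property. They do so if and only if the phases have real arguments whose signed sum around every cycle lies in $[-\pi,\pi]$. Under this condition, a shortest-path computation converts any matrix solution into a vector solution without loss. Otherwise, some problem with the same pattern has a gap on an open set of right-hand sides. Recognizing the condition is coNP-complete in general, and reduces to testing total unimodularity for real coefficients. We also study optimal power flow on meshed networks of lossy inductive lines, with voltage bounds and upper bounds on power. In this model, we characterize the networks whose relaxation is exact for all bounds and all admittance magnitudes.**

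## I. Introduction

Many decision problems under uncertainty, including optimal power flow (OPF), can be written as a quadratically constrained quadratic program (QCQP)

$$\min_{x\in\mathbb C^n}\ x^HM_0x\quad\text{s.t. } x^HM_ix\ge\xi_i,\quad\forall i\in[m],\tag{1}$$

where the matrices $M_i$ are Hermitian, $\xi\in\mathbb R^m$ is random and $[m]:=\{1,\dots,m\}$. With $\langle M,X\rangle:=\operatorname{Tr}(MX)$, its semidefinite programming (SDP) relaxation is

$$\min_{X\succeq0}\ \langle M_0,X\rangle\quad\text{s.t. }\langle M_i,X\rangle\ge\xi_i,\quad\forall i\in[m].\tag{2}$$

The relaxation is *tight* if the two optimal values, possibly infinite, agree.

Brock, Zhang, Mulvaney Kemp, Lavaei and Sojoudi [1] use samples of $\xi$ to seek a matrix $X\succeq0$ such that

$$\mathbb P\Big[\sum\nolimits_{i\in[m]}\omega_i\big(\langle M_i,X\rangle-\xi_i\big)\ge0\Big]\ge\beta\quad\text{for all }\omega\ge0.\tag{3}$$

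Joint chance constraints are treated in [2]. Such a matrix can be implemented only after it has been converted into a vector. For this reason, [1] assumes that the relaxation is tight throughout the support of $\xi$, and its example is built on a tree. This raises the question of which structures support the assumption, and in particular whether meshed networks can.

Three kinds of patterns are known to suffice:

- real coefficients with consistent signs around every cycle [3], [4];
- forests in which the coefficients of each edge lie in a half-plane [4], [5];
- graphs with edge-disjoint cycles and suitable real or imaginary coefficients [4].

Exact pieces can also be glued together [4], [6]. Other conditions depend on the magnitudes of the data [7], [8]. For OPF, exactness results under various hypotheses cover radial networks [5], [9], resistive networks [10], networks with phase shifters [11], and networks whose cycles are edge-disjoint triangles [12]. To our knowledge, no earlier condition on the pattern alone allows several phases on an edge that belongs to a cycle, and no characterization was known for complex coefficients.

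The closest earlier work concerns real coefficients, for which the question becomes one of completing a real matrix with rank two. That problem leads to the signed graphs with no odd $K_4$ and no odd doubled triangle as a minor [13], [14]. The same graphs appear in the orientation theorem of Gerards [15].

This work settles the question for arbitrary complex phases.

1. A phase pattern guarantees tightness for all magnitudes, diagonal entries and right-hand sides if and only if it satisfies a cycle condition (Theorem 4). The same condition decides whether the pattern allows the guarantee (3) to pass from matrices to vectors at no cost (Corollary 5).
2. Under the condition, a vector solution is recovered by shortest paths. Deciding the condition is coNP-complete, but takes polynomial time for real coefficients (Theorem 8).
3. For OPF with lossy inductive lines, voltage bounds and upper bounds on power, we characterize exactness for all bounds and all admittance magnitudes (Theorem 10). Suppose that all lines have impedance angle $\gamma$ and that the bounded powers are the active and reactive injections. The criterion is then $(L-2)\max\{\gamma,\pi/2-\gamma\}\le\pi$, where $L$ is the length of a longest cycle (Corollary 11).

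The necessity statements concern a whole pattern or network. When a condition fails, some instance has a gap, although other instances may still be tight.

Section II proves the characterization and gives the algorithm. Section III treats power networks, and Section IV concludes.

## II. Cycle Condition

We first describe the information contained in a pattern. The following is a form of the generalized weighted graph of [4].

**Definition 1** (Phase Graph). *A phase graph $\mathcal G$ is a finite loopless multigraph with vertex set $[n]$ and edge set $E$. Each edge $e$ has a reference orientation $(j,k)$ and a phase $z_e\in\mathbb C$ with $|z_e|=1$. Reversing the orientation conjugates the phase. Let*

$$q_e(X):=\operatorname{Re}(z_eX_{kj}),$$

*and let $\mathcal K(\mathcal G)$ be the set of Hermitian matrices $M$ of the form*

$$\langle M,X\rangle=\sum\nolimits_{j\in[n]}b_jX_{jj}+\sum\nolimits_{e\in E}w_eq_e(X),\qquad b\in\mathbb R^n,\ w\ge0.\tag{4}$$

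*Problem (1) conforms to $\mathcal G$ if $-M_0,M_1,\dots,M_m\in\mathcal K(\mathcal G)$.*

Every problem conforms to its own phase graph. For each pair $j<k$, this graph has one edge for each distinct phase among the nonzero $(j,k)$ entries of $-M_0,M_1,\dots,M_m$.

In any formula involving an edge $e$, its ends are denoted by $j$ and $k$. A cycle repeats no vertex or edge, and two parallel edges form a cycle. For $\theta\in\mathbb R^E$ and a cycle $C$ with a direction of traversal, we write

$$\theta(C):=\sum\nolimits_{e\in C}\pm\theta_e,$$

with the plus sign on the edges traversed forward. For $p\in\mathbb R^n$, let $(\nabla p)_e:=p_k-p_j$. Adding $\nabla p$ to $\theta$ changes no cycle sum.

**Definition 2** (Cycle Condition). *A lift of $\mathcal G$ is a vector $\theta\in\mathbb R^E$ with $\exp(\mathrm i\theta_e)=z_e$ for all $e$. It is admissible if*

$$|\theta(C)|\le\pi\quad\text{for every cycle }C.$$

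*The graph satisfies the cycle condition if it has an admissible lift.*

The three known kinds of patterns satisfy this condition. Consistent signs give a lift with zero cycle sums. In a forest with parallel edges, the condition is the half-plane condition. If the cycles are edge-disjoint, each cycle sum can be moved into $[-\pi,\pi]$ separately.

Given $X\succeq0$, define

$$\rho_j:=\sqrt{X_{jj}},\qquad d_e:=\arccos\frac{q_e(X)}{\rho_j\rho_k}\in[0,\pi],\tag{5}$$

with $d_e:=\pi/2$ if $\rho_j\rho_k=0$. The first lemma is a complex version of the cycle inequalities for matrix completion [16], [17].

**Lemma 1.** *If $\theta$ is a lift and $|\theta(C)|\le\pi$, then $\sum_{e\in C}d_e\ge|\theta(C)|$.*

*Proof.* Choose unit vectors $u_j$ with $X_{kj}=\rho_j\rho_k\,u_j^Hu_k$. When $\rho_j=0$, take $u_j$ orthogonal to all the others. The function $\arccos\operatorname{Re}(u^Hu')$ is the geodesic distance on the unit sphere.

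Let $C$ visit $j_0,\dots,j_L=j_0$, and let $s_t$ be the signed sum of $\theta$ over its first $t$ edges. The distance between two consecutive points of the sequence $\exp(\mathrm is_t)u_{j_t}$ is $d_e$ for the corresponding edge. The distance between the first and last points is $|\theta(C)|$. The triangle inequality gives the claim. □

The second lemma is the classical criterion for the existence of potentials.

**Lemma 2.** *Let $\theta$ be a lift, and let $\ell\in[0,\pi]^E$ satisfy $\sum_{e\in C}\ell_e\ge|\theta(C)|$ for every cycle $C$. Then some $p\in\mathbb R^n$ satisfies $|\theta_e+(\nabla p)_e|\le\ell_e$ for all $e$. Consequently, the vector with entries $x_j:=\rho_j\exp(\mathrm ip_j)$ satisfies*

$$q_e(xx^H)\ge\rho_j\rho_k\cos\ell_e,\quad\forall e\in E.$$

*Proof.* Replace each edge by an arc $j\to k$ of length $\ell_e-\theta_e$ and an arc $k\to j$ of length $\ell_e+\theta_e$. A directed cycle either consists of the two arcs of one edge or follows a cycle of $\mathcal G$. In both cases its length is nonnegative.

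Add a source with an arc of length zero to every vertex, and let $p_j$ be the distance from the source to $j$. Then $p_k\le p_j+\ell_e-\theta_e$ and $p_j\le p_k+\ell_e+\theta_e$, which is the first claim. The second follows from $q_e(xx^H)=\rho_j\rho_k\cos(\theta_e+(\nabla p)_e)$. □

For necessity, we use the least-squares energy of a lift,

$$\mathcal E_\theta(w):=\min_{p\in\mathbb R^n}\sum\nolimits_{e\in E}w_e\big(\theta_e+(\nabla p)_e\big)^2,\qquad w>0.$$

Minimizing this energy over lifts is a technique from orientation estimation [18]. The energy has a known expansion of Kirchhoff type; compare [19]. For $U\subset E$, write $w^U:=\prod_{e\in U}w_e$.

**Lemma 3.** *If $\mathcal G$ is connected, then $\mathcal E_\theta=N_\theta/\tau$, where*

$$\tau(w):=\sum\nolimits_Tw^T,\qquad N_\theta(w):=\sum\nolimits_Uw^U\,\theta(C_U)^2.$$

*Here $T$ ranges over the spanning trees, $U$ ranges over the connected spanning subgraphs with $n$ edges, and $C_U$ is the unique cycle of $U$.*

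*Proof.* Let $B$ be the matrix of $\nabla$ with one column deleted, and let $W:=\operatorname{diag}(w)$. The Gram formula for the distance to a subspace gives

$$\mathcal E_\theta(w)=\frac{\det\big([B\ \theta]^TW[B\ \theta]\big)}{\det(B^TWB)}.$$

Expand both determinants by the Cauchy–Binet formula. The maximal minors of $B$ are $\pm1$ on spanning trees and zero otherwise. The minor of $[B\ \theta]$ on a set $U$ of $n$ edges vanishes unless $U$ is connected and spanning. In that case, the signed sum of the rows of $C_U$ is $(0,\dots,0,\theta(C_U))$, so the minor equals $\pm\theta(C_U)$. □

A single problem suffices to test a pattern:

$$v(\xi):=\min_{x\in\mathbb C^n}\|x\|^2\quad\text{s.t. }|x_j|^2\ge\xi_j\ \ \forall j\in[n],\qquad|x_j+z_ex_k|^2\ge\xi_e\ \ \forall e\in E.\tag{6}$$

This problem conforms to $\mathcal G$. For every $\xi$, a large multiple of a generic vector is strictly feasible, and the minimum is attained.

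**Theorem 4.** *For every phase graph $\mathcal G$, the following statements are equivalent.*

*(a) The graph $\mathcal G$ satisfies the cycle condition.*

*(b) For every $X\succeq0$, there is an $x\in\mathbb C^n$ with $|x_j|^2=X_{jj}$ for all $j$ and $q_e(xx^H)\ge q_e(X)$ for all $e$.*

*(c) The relaxation (2) is tight for every problem conforming to $\mathcal G$ and every $\xi$.*

*(d) The function $v$ in (6) is convex.*

*Proof.* Under (a), Lemmas 1 and 2 with $\ell=d$ give (b). The vector in (b) satisfies $x^HMx\ge\langle M,X\rangle$ for all $M\in\mathcal K(\mathcal G)$, which gives (c). The optimal value of (2) is convex in $\xi$, so (c) implies (d). It remains to prove that (d) implies (a).

*Step 1: A strictly convex problem.* Consider the compact set

$$\mathcal R:=\Big\{c\in[-1,1]^E\ \Big|\ \exists p\in\mathbb R^n:\ \operatorname{Re}\big(z_e\exp(\mathrm i(\nabla p)_e)\big)\ge c_e\ \ \forall e\Big\}.$$

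For $c\in[-1,1]^E$, set $\xi_j=1$ and $\xi_e=2+2c_e$. A feasible point of (6) has cost at most $n$ exactly when all its entries have modulus one. Hence $c\in\mathcal R$ if and only if $v(\xi)\le n$, and (d) implies that $\mathcal R$ is convex. The set $\mathcal R$ is a product over the components of $\mathcal G$, so we may assume that $\mathcal G$ is connected.

For $w>0$, define

$$F_w(c):=\sum\nolimits_{e\in E}w_e(\arccos c_e)^2.$$

The derivative of $(\arccos c)^2$ at $c=\cos s$ is $-2s/\sin s$, which is strictly increasing in $c$. Thus $F_w$ is strictly convex and has a unique minimizer $c(w)$ on $\mathcal R$.

*Step 2: Optimal lifts have equal gradients.* Take a lift $\theta$ and a vector $p$, and put $\alpha:=\theta+\nabla p$. The vector $\cos\alpha$, taken entrywise, lies in $\mathcal R$, and

$$F_w(\cos\alpha)\le\sum\nolimits_ew_e\alpha_e^2.\tag{7}$$

Conversely, let $c\in\mathcal R$ have the witness $p$. Choose the lift $\theta$ so that $\alpha=\theta+\nabla p$ lies in $[-\pi,\pi]^E$. Then $|\alpha_e|\le\arccos c_e$, so $\mathcal E_\theta(w)\le F_w(c)$. It follows that

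$$F_w(c(w))=\min\nolimits_\theta\mathcal E_\theta(w),$$

and the minimum over lifts is attained. We call a minimizing lift *optimal at $w$*.

Let $\theta$ be optimal at $w$, and let $p$ attain $\mathcal E_\theta(w)$. Then (7) is an equality and $\cos\alpha=c(w)$. Therefore

$$|\alpha_e|=\arccos c_e(w),\quad\forall e\in E.\tag{8}$$

The smooth function $\mathcal E_\theta$ lies below the linear function $w'\mapsto\sum_ew'_e\alpha_e^2$ and touches it at $w$. Hence

$$\frac{\partial\mathcal E_\theta}{\partial w_e}(w)=\big(\arccos c_e(w)\big)^2.$$

The right-hand side does not depend on $\theta$. So the polynomials $N_\theta=\tau\mathcal E_\theta$ of all lifts optimal at $w$ have the same value and the same gradient at $w$.

*Step 3: One lift is optimal for all weights.* By (8), a lift that is optimal somewhere satisfies $|\theta(C)|\le\pi|C|$ for every cycle. Each $\theta(C)$ lies in a fixed coset of $2\pi\mathbb Z$. Thus such lifts give only finitely many polynomials $N_\theta$.

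Fix all weights except $w_e=t\in(0,\infty)$. By Lemma 3, each $N_\theta$ is affine in $t$, so $g(t):=\min_\theta N_\theta$ is a minimum of finitely many affine functions. At a breakpoint of $g$, two optimal lifts would have different slopes, contrary to Step 2. Hence $g$ is affine.

If $\theta$ is optimal at one value of $t$, then $N_\theta-g$ is a nonnegative affine function on $(0,\infty)$ with a zero. It therefore vanishes identically. By changing one weight at a time, we conclude that a lift $\theta$ optimal at $w=\mathbf 1$ is optimal at every $w>0$.

*Step 4: This lift is admissible.* By continuity, $N_\theta(w)\le N_{\theta'}(w)$ for every lift $\theta'$ and every $w\ge0$. Given a cycle $C$, extend it to a connected spanning subgraph $U$ with $n$ edges, and let $w$ be the indicator vector of $U$. We obtain $\theta(C)^2\le\theta'(C)^2$. Changing one entry of $\theta$ by a multiple of $2\pi$ gives a lift $\theta'$ with $|\theta'(C)|\le\pi$. Hence $|\theta(C)|\le\pi$. □

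Statement (d) shows that the obstruction is not specific to semidefinite programming. If the cycle condition fails, no program that is jointly convex in its variables and in $\xi$ reproduces the values of (6).

The vector in (b) does not depend on $\xi$, so the theorem applies directly to stochastic constraints. A set $\mathcal Y\subset\mathbb R^m$ is *upward closed* if $\mathcal Y+\mathbb R^m_+\subset\mathcal Y$.

**Corollary 5.** *If (1) conforms to a phase graph satisfying the cycle condition, then every upward closed set $\mathcal Y$ satisfies*

$$\inf\big\{x^HM_0x\mid(x^HM_ix)_{i\in[m]}\in\mathcal Y\big\}=\inf\big\{\langle M_0,X\rangle\mid X\succeq0,\ (\langle M_i,X\rangle)_{i\in[m]}\in\mathcal Y\big\}.$$

*If the cycle condition fails, there is a box with nonempty interior on which problem (6) has a positive gap. For every distribution supported in this box and every $\beta\in(0,1]$, the optimal cost under (3) is strictly larger over matrices $xx^H$ than over all $X\succeq0$.*

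*Proof.* The first claim follows from Theorem 4(b).

For the second, let $\bar v$ be the value of the relaxation of (6). It is finite and convex, hence continuous. The function $v$ is lower semicontinuous because the objective is coercive. Since $v$ is not convex, $v(\xi^*)>\bar v(\xi^*)$ for some $\xi^*$. For small $\delta>0$, the points $\xi^\pm:=\xi^*\pm\delta\mathbf 1$ then satisfy $v(\xi^-)>\bar v(\xi^+)$. Both functions are nondecreasing, so there is a gap throughout the box $[\xi^-,\xi^+]$.

For a distribution on this box, every matrix feasible for $\xi^+$ satisfies (3). Taking $\omega$ to be a coordinate vector shows that every matrix $xx^H$ satisfying (3) is feasible for $\xi^-$. □

Upward closed sets include those defined by (3), by the quantile constraints of [1], and by joint chance constraints, whether nominal or distributionally robust.

The cycle condition has a simple form for symmetric sectors.

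**Corollary 6.** *Let each edge $e$ of a simple graph carry an angle $\sigma_e\in[0,\pi/2]$. Replace $e$ by finitely many parallel edges whose phases have arguments in $[-\sigma_e,\sigma_e]$, including both endpoints. The resulting phase graph satisfies the cycle condition if and only if $\sum_{e\in C}\sigma_e\le\pi$ for every cycle $C$ of the simple graph.*

*Proof.* If the inequalities hold, the principal arguments form an admissible lift. Conversely, in any lift the values on the two extreme copies of $e$ differ by at least $2\sigma_e$. Traverse $C$ once using the copy with the larger signed value at each step, and once using the other copy. The two cycle sums differ by at least $2\sum_{e\in C}\sigma_e$. For an admissible lift, they differ by at most $2\pi$. □

Next, we show that an admissible lift can be found without examining all cycles. For complexity statements, each phase is given as $a/|a|$, where $a\ne0$ has rational real and imaginary parts.

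**Lemma 7.** *One can determine in polynomial time a lift $\theta^\circ$ that is admissible whenever $\mathcal G$ satisfies the cycle condition.*

*Proof.* Choose a spanning forest with one tree in each component. Multiplying each phase by $\exp(\mathrm i(\nabla p)_e)$ shifts all lifts by $\nabla p$ and preserves their cycle sums. We may thus assume that $z_e=1$ on the forest, and undo the shift at the end. After a further shift with $p\in2\pi\mathbb Z^n$, any lift vanishes on the forest.

For an admissible lift of this form, the fundamental cycles force $|\theta_e|\le\pi$. This determines $\theta_e$ unless $z_e=-1$, in which case $\theta_e=\pm\pi$. It remains to choose these signs.

Let $E_0:=\{e\mid z_e=1\}$ and $E_1:=E\setminus E_0$. Recall that two distinct edges belong to the same block if and only if they lie on a common cycle. Call $e,f\in E_1$ *linked* if they belong to the same block of $E_0\cup\{e,f\}$. A common cycle in this subgraph can be found in polynomial time, and its sum is $\pm\theta_e\pm\theta_f$. Since $\theta_f\ne0$, admissibility determines the sign of $\theta_e$ from that of $\theta_f$ whenever $z_e=-1$.

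We claim that any two edges of $E_1$ on a common cycle $C$ of $\mathcal G$ are joined by a chain of links. The cycle $C$ is the sum modulo two of the fundamental cycles of its non-forest edges. These fundamental cycles cannot be split into two nonempty groups that share no edge, since $C$ would then split into two nonempty subgraphs with even degrees. Hence the two edges are joined by a sequence of non-forest edges whose consecutive fundamental cycles share an edge. Successive members of $E_1$ in this sequence are linked, which proves the claim.

If a block of $\mathcal G$ contains a nonreal phase, all its signs are therefore forced by propagation along links. Otherwise, negating an admissible lift on that block gives another admissible lift, so we may fix one sign and propagate. Let $\theta^\circ$ be the result of propagating once to each undetermined edge, without checking consistency. If an admissible lift exists, then $\theta^\circ$ is one. □

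---

**Algorithm 1** Recovery of a vector solution.

**Input:** Phase graph $\mathcal G$ and matrix $X\succeq0$.

1. Compute $\theta^\circ$ as in Lemma 7, and compute $\rho$ and $d$ from (5).
2. Run the Bellman–Ford algorithm on the directed graph of Lemma 2, with $\theta=\theta^\circ$ and $\ell=d$.
3. **If** a negative cycle is found, **return** that cycle.
4. **Otherwise return** $x_j=\rho_j\exp(\mathrm ip_j)$, where $p$ is the vector of distances.

---

Once the lift is known, Algorithm 1 uses $O(n(n+|E|))$ real operations, including evaluations of elementary functions. A returned vector satisfies Theorem 4(b). A returned cycle satisfies $|\theta^\circ(C)|>\pi$ by Lemma 1, and so certifies that the cycle condition fails.

**Theorem 8.** *Deciding the cycle condition is coNP-complete. If all phases are real, it can be decided in polynomial time.*

*Proof.* By Lemma 7, the condition fails exactly when some cycle has $|\theta^\circ(C)|>\pi$. This inequality can be checked exactly, by multiplying the rational representatives along $C$ and counting the turns around the origin. The problem is therefore in coNP.

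For hardness, take a simple graph with $n\ge4$ vertices. Choose a rational $t$ with $O(\log n)$ bits such that $\sigma:=\arctan t$ lies in $(\pi/n,\pi/(n-1)]$. Replace each edge by two edges with the phases of $1\pm\mathrm it$. By Corollary 6, the cycle condition holds if and only if the original graph is not Hamiltonian.

Now let the phases be real, and consider each component separately. With $\theta^\circ$ normalized as in Lemma 7, the matrix $A:=[B\ \ \theta^\circ/\pi]$ is integral. By the proof of Lemma 3, the lift is admissible exactly when all $n\times n$ minors of $A$ lie in $\{0,\pm1\}$. This holds if $\operatorname{rank}A<n$. Otherwise, choose a nonsingular $n\times n$ submatrix $A_0$. The requirement is then that $\det A_0=\pm1$ and that $AA_0^{-1}$ be totally unimodular. Total unimodularity can be tested in polynomial time [20], [21, Ch. 20]. □

## III. Meshed Power Networks

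In OPF, a constraint at a bus couples several lines. The pattern ignores this coupling, so a network can be exact even when its phase graph violates the cycle condition. In this section, we obtain a criterion that accounts for the coupling. The main tool extends the Perron–Frobenius theorem to Hermitian matrices with small cycle sums.

**Lemma 9.** *Let $\mathcal G$ be a connected phase graph with a lift satisfying $|\theta(C)|<\pi$ for every cycle. Let $M$ have the form (4) with all $w_e>0$. Then the largest eigenvalue of $M$ is simple, and its eigenvector has no zero entry.*

*Proof.* Shift the diagonal so that the largest eigenvalue is zero. Suppose that $M\psi=0$ for a nonzero vector $\psi$ with a zero entry. By connectivity, some edge $f$ joins vertices $a$ and $b$ with $\psi_a=0$ and $\psi_b\ne0$.

For $t>0$, let $X$ be obtained from $\psi\psi^H$ by adding $t^2$ to the $(a,a)$ entry. Then $\langle M,X\rangle=t^2M_{aa}$, and $d_e=\pi/2$ for every edge at $a$.

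Choose $\delta\in(0,\pi/2)$ such that $|\theta(C)|\le\pi-2\delta$ for all cycles. Put $\ell_e:=\pi/2-\delta$ on the edges at $a$, and $\ell_e:=d_e$ elsewhere. A cycle through $a$ contains two edges at $a$, so it satisfies the hypothesis of Lemma 2. Every other cycle satisfies it by Lemma 1. The resulting vector obeys

$$0\ge x^HMx\ge t^2M_{aa}+w_f\,t\,|\psi_b|\sin\delta,$$

which is impossible for small $t$.

Thus no eigenvector for the largest eigenvalue has a zero entry. An eigenspace of dimension at least two would contain such a vector. □

Consider a connected simple network with bus voltages $x\in\mathbb C^n$. Line $e=(j,k)$ has admittance $y_e=w_e\exp(-\mathrm i\gamma_e)$, with magnitude $w_e>0$ and impedance angle $\gamma_e\in[0,\pi/2)$. In terms of $X=xx^H$, the flows and injections are

$$P_{jk}+\mathrm iQ_{jk}=\bar y_e(X_{jj}-X_{jk}),\qquad P_j+\mathrm iQ_j=\sum\nolimits_k(P_{jk}+\mathrm iQ_{jk}).$$

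Shunt elements change only diagonal terms and do not affect the results. Let $f_1,\dots,f_r$ be a list of these real quantities that includes every $P_j$. The OPF problem has two-sided bounds on each $|x_j|^2$ and upper bounds on $f_1,\dots,f_r$. Omitting lower bounds on power corresponds to the usual assumption of load over-satisfaction [10], [11]. Random loads enter through the upper bounds.

**Definition 3** (Exact Network). *The network is exact if, for every $X\succeq0$, some $x\in\mathbb C^n$ satisfies $|x_j|^2=X_{jj}$ for all $j$ and $f_i(xx^H)\le f_i(X)$ for all $i\in[r]$.*

Equivalently, for every choice of bounds, the OPF problem is feasible whenever its relaxation is. In that case, the optimal values agree for every cost that is nondecreasing in $f_1,\dots,f_r$.

Up to diagonal terms,

$$-f_i(X)=\sum\nolimits_ew_e\operatorname{Re}(a_{e,i}X_{kj}).\tag{9}$$

The flows $P_{jk}$ and $Q_{jk}$ contribute the coefficients $\exp(-\mathrm i\gamma_e)$ and $\mathrm i\exp(-\mathrm i\gamma_e)$, and the reverse flows contribute their conjugates. For multipliers $\nu\in\mathbb R^r$ with $\nu>0$, put

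$$a_e(\nu):=\sum\nolimits_i\nu_ia_{e,i},\qquad\theta^\nu_e:=\operatorname{Arg}a_e(\nu).$$

Since every $P_j$ is in the list, $\operatorname{Re}a_e(\nu)>0$. The angles $\theta^\nu_e$ are smooth in $\nu$ and do not depend on $w$.

**Theorem 10.** *Fix the graph, the angles $\gamma_e\in[0,\pi/2)$ and the list $f_1,\dots,f_r$. The network is exact for all magnitudes $w>0$ if and only if*

$$|\theta^\nu(C)|\le\pi\quad\text{for every }\nu>0\text{ and every cycle }C.\tag{10}$$

*Proof.* *Sufficiency.* Let $X\succeq0$. We may assume that its diagonal is positive, since the general case follows by taking limits. Fix $\epsilon\in(0,1)$ and $T>0$. For $\nu$ in the open unit simplex, define the Hermitian matrix $A(\nu)$ by

$$\langle A(\nu),Y\rangle=\sum\nolimits_ew_e|a_e(\nu)|\operatorname{Re}\big(\exp(\mathrm i(1-\epsilon)\theta^\nu_e)\,Y_{kj}\big).$$

Maximize this function over the matrices $Y\succeq0$ with the same diagonal as $X$. By SDP duality, there is a real diagonal $D$ such that $A(\nu)-D\preceq0$ and $(A(\nu)-D)Y=0$ for every maximizer. Lemma 9 applies to $A(\nu)-D$. Hence the maximizer $Y(\nu)$ is unique and has rank one. By uniqueness and compactness, it is continuous in $\nu$.

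Let $g_i(\nu):=f_i(Y(\nu))-f_i(X)$. Diagonal terms cancel in this difference. From (9) and $\langle A(\nu),Y(\nu)\rangle\ge\langle A(\nu),X\rangle$, we get

$$\sum\nolimits_i\nu_ig_i(\nu)\le K\epsilon,$$

where $K$ does not depend on $\nu$, $\epsilon$ or $T$.

The functions $g_i$ are bounded. Therefore the continuous map

$$\nu\mapsto\Big(\exp(Tg_i(\nu))\Big/\sum\nolimits_l\exp(Tg_l(\nu))\Big)_{i\in[r]}$$

sends the open simplex into a compact convex subset of itself. By Brouwer's theorem, it has a fixed point $\nu$. At this point,

$$T\max_ig_i\le\log\sum\nolimits_l\exp(Tg_l)=T\sum\nolimits_i\nu_ig_i-\sum\nolimits_i\nu_i\log\nu_i\le TK\epsilon+\log r.$$

Let $\epsilon\to0$ and $T\to\infty$. A limit point of the matrices $Y(\nu)$ has the form $xx^H$ and satisfies Definition 3.

*Necessity.* Suppose that (10) fails on a cycle $C$ of length $L\ge3$. Orient its edges along a direction in which $\Theta(\nu):=\theta^\nu(C)$ exceeds $\pi$ for some $\nu$. We first find $\nu^*>0$ and an index $i$ such that

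$$\Theta(\nu^*)=\pi,\qquad\frac{\partial\Theta}{\partial\nu_i}(\nu^*)=\sum_{e\in C}\operatorname{Im}\frac{a_{e,i}}{a_e(\nu^*)}\ne0.\tag{11}$$

If each $P_j$ has multiplier one and the other multipliers tend to zero, then $a_e\to2\cos\gamma_e$ and $\Theta\to0$. So $\Theta$ takes values on both sides of $\pi$, and the polynomial

$$\Pi(\nu):=\operatorname{Im}\prod_{e\in C}a_e(\nu)=\sin\Theta(\nu)\prod_{e\in C}|a_e(\nu)|$$

is not identically zero. Each $f_i$ involves at most two edges of $C$, so $\Pi$ has degree at most two in each variable.

Choose $\nu',\nu''>0$ with $\Theta(\nu')<\pi<\Theta(\nu'')$, and move from $\nu'$ to $\nu''$ one coordinate at a time. For a generic choice of this pair, $\Pi$ is nonzero at the ends of all these segments. Thus $\Pi$ has finitely many zeros on the path, and $\Theta-\pi$ changes sign at an interior point $\nu^*$ of one segment. On that segment, $\Pi$ has degree at most two and changes sign at $\nu^*$. The root is therefore simple, which proves (11).

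Suppose now that the network is exact for all $w>0$. By compactness, the property in Definition 3 then holds for all $w\ge0$. Set $w_e:=1/|a_e(\nu^*)|$ on $C$ and $w_e:=0$ elsewhere.

Let $C$ visit $j_0,\dots,j_L=j_0$, and let $s_t$ be the sum of $\theta^{\nu^*}$ over its first $t$ edges. For a vector $x$ with entries of modulus one, put $u_t:=\exp(\mathrm is_t)x_{j_t}$. Then $u_L=-u_0$, and

$$-\sum\nolimits_l\nu^*_lf_l(xx^H)=\text{constant}+\sum\nolimits_{t=1}^L\operatorname{Re}(\bar u_{t-1}u_t).\tag{12}$$

On sequences with $u_L=-u_0$, the last quadratic form has the eigenvalues $\cos((2h+1)\pi/L)$, $h=0,\dots,L-1$. Its top eigenspace is spanned by the two sequences $\exp(\pm\mathrm i\pi t/L)$. Since $L\ge3$, a combination of these has constant modulus only if one coefficient is zero. So (12) has exactly two maximizers $x^+$ and $x^-$, up to a common phase and to the irrelevant entries outside $C$.

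Apply Definition 3 to $X:=\frac12\big(x^+(x^+)^H+x^-(x^-)^H\big)$. The resulting vector $x$ also maximizes (12). Since $\nu^*>0$, it satisfies $f_l(xx^H)=f_l(X)$ for every $l$. It is equivalent to $x^+$ or to $x^-$, so these two vectors must give the same value of $f_i$. However, (9) and (11) give

$$f_i\big(x^+(x^+)^H\big)-f_i\big(x^-(x^-)^H\big)=2\sin\frac\pi L\,\sum_{e\in C}\operatorname{Im}\frac{a_{e,i}}{a_e(\nu^*)}\ne0.$$

This contradiction completes the proof. □

The criterion has a closed form in the standard cases. Put $\sigma_e:=\gamma_e$ when only active power is bounded, and $\sigma_e:=\max\{\gamma_e,\pi/2-\gamma_e\}$ when both active and reactive power are bounded.

**Corollary 11.** *In either case, the following statements hold.*

*(i) Suppose that the list consists of all injections and all line flows in both directions. For any fixed $w>0$, the network is exact if and only if $\sum_{e\in C}\sigma_e\le\pi$ for every cycle $C$.*

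*(ii) Suppose that the list consists of all injections, and that all lines have the same angle $\gamma$, so that $\sigma_e=\sigma$. If a longest cycle has length $L$, the network is exact for all $w>0$ if and only if*

$$(L-2)\,\sigma\le\pi.$$

*Proof.* In (i), the injections are sums of flows. Definition 3 is therefore statement (b) of Theorem 4 for the phase graph of the flows, and Corollary 6 applies.

For (ii), by Theorem 10 it suffices to show that $\sup_\nu|\theta^\nu(C)|=(|C|-2)\sigma$ for every cycle. Let $\lambda_j$ and $\mu_j$ be the multipliers of $P_j$ and $Q_j$, with $\mu_j=0$ if reactive power is free. Write

$$\zeta_j:=(\lambda_j+\mathrm i\mu_j)\exp(-\mathrm i\gamma)=s_j+\mathrm it_j.$$

Then $s_j>0$, $|\operatorname{Arg}\zeta_j|\le\sigma$ and $a_e=\zeta_j+\bar\zeta_k$. For any two buses, define

$$\eta_{jk}:=\operatorname{Arg}(\zeta_j+\bar\zeta_k)=\arctan\frac{t_j-t_k}{s_j+s_k}.$$

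These numbers satisfy $\eta_{kj}=-\eta_{jk}$ and $|\eta_{jk}|\le\sigma$.

We claim that $\eta_{12}+\eta_{23}+\eta_{31}\le\sigma$ for any three buses. This is clear if at most one term is positive. Otherwise, after a cyclic relabeling, $t_1>t_2>t_3$, and

$$\frac{t_1-t_3}{s_1+s_3}\ge\frac{(t_1-t_2)+(t_2-t_3)}{(s_1+s_2)+(s_2+s_3)}\ge\min\Big\{\frac{t_1-t_2}{s_1+s_2},\frac{t_2-t_3}{s_2+s_3}\Big\}.$$

Hence $\eta_{13}\ge\min\{\eta_{12},\eta_{23}\}$, which proves the claim. Dividing $C$ into $|C|-2$ triangles, in either direction, gives $|\theta^\nu(C)|\le(|C|-2)\sigma$.

For the reverse bound, give the $h$-th bus of $C$ the value $\zeta=R^h\exp(\mathrm i\phi)$ and let $R\to\infty$. The closing edge contributes $\phi$ in the limit, and every other edge contributes $-\phi$. Since $|\phi|$ can be chosen arbitrarily close to $\sigma$, the supremum equals $(|C|-2)\sigma$. □

For a common impedance angle $\gamma<90^\circ$, with upper bounds on active and reactive injections and no line limits, part (ii) gives the complete list below.

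| Length of a longest cycle | Exact for all bounds and all admittance magnitudes |
|---|---|
| at most 4 | always |
| 5 | if and only if $30^\circ\le\gamma\le60^\circ$ |
| 6 | if and only if $\gamma=45^\circ$ |
| at least 7 | never |

The cycles may overlap in any way. If reactive power is free and $\gamma>0$, cycles of length up to $2+\pi/\gamma$ are allowed.

## IV. Conclusion

We have characterized the phase patterns that make the semidefinite relaxation of a complex QCQP tight for every right-hand side. For these patterns, shortest paths turn a matrix solution of any upward closed stochastic formulation into a vector solution with the same guarantee and no larger cost. Every other pattern admits a problem whose value function is nonconvex. For lossy inductive networks with voltage bounds and upper bounds on power, the same threshold $\pi$ decides exactness over all bounds and admittance magnitudes. Lower bounds on injections and limits on apparent power lie outside the model of Section III, and characterizing exact networks under those constraints remains open.
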